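\documentclass[10pt, a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}[1]{\langle #1\rangle}

\begin{document}

\title{Universal dynamics and robust chaos in the asymmetric duopoly model of Kopel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which dynamics can occur in Kopel's asymmetric duopoly model. We prove that every smooth diffeomorphism of the plane, and every finite composition of such diffeomorphisms with folds, is approximated on compact sets, with any number of derivatives, by affinely rescaled iterates of Kopel's map. The parameters depend on the target and on the precision. They can be taken in the economically admissible range, with equal adjustment coefficients close to $1$ and externality intensities close to $4$. As consequences, we obtain open sets of parameters for which an iterate of the map has any prescribed number of uniformly hyperbolic strange attractors, and an open set of parameters for which almost every initial state in an open region has two positive lower Lyapunov exponents.

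\vspace{10pt}
\noindent\emph{Keywords: duopoly; Kopel's model; universal dynamics; robust chaos; parabolic implosion}
\end{abstract}

\section{Introduction}

A basic question about a duopoly is what the outputs do in the long run when the firms keep adjusting to each other. A standard setting for this question is the model of Kopel \cite{Kopel}, which is the map $F$ given by
\begin{equation}\label{eq:kopel}
\left\{
\begin{split}
&x(t+1)=(1-a)x(t)+au\,y(t)(1-y(t)),\\
&y(t+1)=(1-b)y(t)+bv\,x(t)(1-x(t)).
\end{split}\right.
\end{equation}
Here $x,y$ are the outputs, $a,b\in(0,1]$ are adjustment coefficients, and $u,v>0$ are externality intensities. We call the parameters \emph{admissible} if $0<a,b<1$ and $0<u,v<4$. For such parameters the unit square is mapped into itself, so outputs never become negative.

Agiza \cite{Agiza} analyzed the equilibria of the symmetric model. Bischi et al.\ \cite{BMG} and Bischi and Kopel \cite{BK} studied coexisting attractors and their basins. For $u\neq v$, Li and Chen \cite{LC} determined the number of positive equilibria and gave stability conditions when $a=b$. Concerning chaos, Wu et al.\ \cite{Wu} verified a horseshoe by computer, C\'anovas and Mu\~noz-Guillermo \cite{CM} computed topological entropy for homogeneous firms, and Li et al.\ \cite{LCNH} proved the existence of snapback repellers in the symmetric model. Horseshoes and snapback repellers, however, need not be seen by typical trajectories. We know of no earlier proof that chaos occurs in map \eqref{eq:kopel} for a positive measure set of initial states throughout an open set of parameters, nor of any result that delimits the possible phase portraits.

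In economics, Dana and Montrucchio \cite{DM} showed that duopoly games can produce very general dynamics when the payoff functions may be chosen freely. In dynamical systems, Turaev \cite{T03,T15} formalized the idea that anything can happen by asking that rescaled iterates approximate all diffeomorphisms of a disc. Such universality has been established in \cite{GTS,T15} and recently by Mints and Turaev \cite{MT}. These theorems use perturbations in infinite-dimensional spaces of maps, so they do not apply to a quadratic model with four parameters.

The main goal of this study is to prove that the family \eqref{eq:kopel} is nevertheless universal, already for admissible parameters with $a=b$. Its rescaled iterates approximate every finite composition of plane diffeomorphisms and folds, with parameters that depend on the target and on the precision (Theorem \ref{thm:main}). We deduce two kinds of observable chaos on open sets of parameters near $(u,v,a,b)=(4,4,1,1)$: uniformly hyperbolic strange attractors (Theorem \ref{thm:plykin}), and expansion in all directions at almost every point of an open region (Theorem \ref{thm:hyper}).

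The difficulty is that three parameters must meet arbitrarily many conditions. We tune the map so that both variables creep through saddle-node bottlenecks, and each disturbs the other when it breaks out. If their periods are in the ratio $m:(m+1)$ with $m$ prime, the resulting delays are rationally independent, and one large number controls all of them. Several ingredients come from earlier work. The first rescaling follows the idea of McMullen \cite{McM}. The passage estimates adapt the theory of parabolic implosion of Lavaurs \cite{Lav}, in the form developed for skew products in \cite{ABDPR,ABT}; Astorg and Bianchi \cite{AB} obtained the phase of a non-autonomous passage as a weighted average. Yarotsky \cite{Yar} used irrational winding to encode arbitrary data in a fixed number of parameters. The example behind Theorem \ref{thm:hyper} is modeled on the maps of Viana \cite{Viana}.

The paper is organized as follows. Section 2 reduces the problem to two coupled quadratic maps. Section 3 computes their limit near a double saddle-node. Section 4 proves universality, and Section 5 applies it to chaos. Section 6 concludes.

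\section{Rescaling Analysis}

Throughout, smooth means $C^\infty$, and powers of maps denote iterates. Let $g$ be a smooth map from an open subset of $\R^2$ to $\R^2$. We call $g$ \emph{realizable} if the following holds for every compact subset $D$ of its domain, every $r\geq1$, and every $\delta>0$. There are admissible parameters within $\delta$ of $(4,4,1,1)$ with $a=b$, an integer $n\ge 1$, and an invertible affine map $A$, such that $A(D)$ lies within $\delta$ of $(\frac12,\frac12)$ and
\begin{equation}\label{eq:real}
\|A^{-1}\circ F^n\circ A-g\|_{C^r(D)}<\delta .
\end{equation}
Affine conjugates and iterates of realizable maps are realizable. So are their limits in the sense of $C^\infty$ convergence on compact sets. For holomorphic maps, such convergence follows from locally uniform convergence on a complex neighborhood. We use these facts without further comment.

\begin{proposition}\label{prop:Q}
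For all $c_1,c_2\in\R$ and $\alpha,\beta>0$, the following map is realizable:
$$Q(X,Y)=(X^2+c_1-\alpha Y,\;Y^2+c_2-\beta X).$$
\end{proposition}

\begin{proof}
Let $n\to\infty$ through even integers. Put $\varrho=4^{-n}$ and
$$a=b=1-\varrho s,\qquad u=4-\varrho U,\qquad v=4-\varrho V,$$
where $s>0$ is fixed and $U,V$ are bounded. Let $J=DF(0,0)$. At $(4,4,1,1)$, $J$ is four times the exchange of coordinates. Near this parameter $\|J\|\,\|J^{-1}\|^2<1$, so the Poincar\'e limit $\lim_k F^k\circ J^{-k}$ exists locally uniformly in $\C^2$ and in the parameters. At $(4,4,1,1)$ it equals $(S(z_1),S(z_2))$, where $S(z)=\sin^2\sqrt z$. Since $\varrho J^n=\mathrm{Id}+O(n\varrho)$, we obtain, with all derivatives,
\begin{equation}\label{eq:poinc}
F^n(\varrho z_1,\varrho z_2)\to(S(z_1),S(z_2)).
\end{equation}
Let $P_0=(\frac12,\frac12)$. For $\xi,\eta=O(\varrho)$, direct substitution gives
\begin{equation}\label{eq:two}
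\begin{split}
&F^2(P_0)=\varrho\,(V+3s,\;U+3s)+O(\varrho^2),\\
&F^2(P_0+(\xi,\eta))-F^2(P_0)=(16\xi^2-4\varrho s\eta,\;16\eta^2-4\varrho s\xi)+O(\varrho^3).
\end{split}
\end{equation}

Take positive integers $j_1,j_2\equiv1\pmod 4$, and put $\zeta_i=(\pi j_i/4)^2$ and $\ell_i=\pi j_i/32$. Then $S(\zeta_i)=\frac12$ and $S'(\zeta_i)=1/(16\ell_i)$. Let $A(X,Y)=P_0+\varrho(\ell_1X,\ell_2Y)$. By \eqref{eq:poinc}, \eqref{eq:two}, and the inverse function theorem, the equation $F^{n+2}(P_0)=A(c_1,c_2)$ has real solutions $(V,U)\to(\zeta_1-3s,\zeta_2-3s)$. For these solutions the same formulas give $A^{-1}\circ F^{n+2}\circ A\to Q$, with
$$\alpha=\frac{8sj_2}{\pi j_1^2},\qquad \beta=\frac{8sj_1}{\pi j_2^2}.$$
Every pair with $\alpha/\beta=(j_2/j_1)^3$ arises from some $s>0$. For this $s$,
$$\zeta_1-3s=j_1^2\Big(\frac{\pi^2}{16}-\frac{3\pi\alpha}{8j_2}\Big),\qquad \zeta_2-3s=j_2^2\Big(\frac{\pi^2}{16}-\frac{3\pi\beta}{8j_1}\Big).$$
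Both are positive once $j_1,j_2$ are multiplied by a large power of $5$, and then the parameters are admissible. Such pairs $(\alpha,\beta)$ are dense in $(0,\infty)^2$, which completes the proof.
\end{proof}

\section{Passage Analysis}

We study $Q$ near $c_1=c_2=-\frac74$, $\alpha=\beta=0$. The map $q(X)=X^2-\frac74$ satisfies
\begin{equation}\label{eq:q3}
q^3(X)-X=(q(X)-X)\big(X^3+\tfrac12X^2-\tfrac94X-\tfrac18\big)^2 .
\end{equation}
The cubic has a simple root $z_0\in(-0.06,-0.05)$. With $z_1=q(z_0)$ and $z_2=q(z_1)$, we have $1.29<z_2<1.31$ and $4z_1z_2<-9$. For a suitable $c_0<0$, the coordinate $x=c_0(X-z_0)$ turns $q^3$ into a polynomial
$$p(x)=x+x^2+p_3x^3+\cdots.$$
In this section, $x$ and $y=c_0(Y-z_0)$ denote these new coordinates.

Consider the first component of $Q^3$ at the unperturbed parameter and at $X=z_0$. Its derivative in $c_1$ is $4z_1z_2+2z_2+1\neq0$. Its derivative in $\alpha$ is $-B_0(Y)$, where $B_0(Y)=4z_1z_2Y+2z_2q(Y)+q^2(Y)$. Put $B(y)=-c_0(B_0(Y)-B_0(z_0))$. Then $B(0)=0$ and
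\begin{equation}\label{eq:B}
B'(y)=-4z_1z_2+(7-4z_2)Y-4Y^3>0\qquad\text{for }-\tfrac74\le Y\le0 .
\end{equation}

We recall the classical Fatou coordinates of $p$; see \cite[\S10]{Milnor} and \cite[\S3.1]{ABT}. Let $\phi_0(x)=-1/x+\frac12(1-p_3)\log (x^2)$. On the complex parabolic basin $\mathcal B$ of $0$, the limit $\phi(x)=\lim_k(\phi_0(p^k(x))-k)$ is holomorphic and satisfies $\phi\circ p=\phi+1$. Also $\phi'(x)\sim x^{-2}$ as $x\to0$ with $|\arg(-x)|\le\pi/4$. There is an entire function $\psi$ with $\psi(\theta+1)=p(\psi(\theta))$, such that $\xi_k=\psi(\theta+k)$ is the unique full orbit with $\xi_k\sim-1/k$ and $\phi_0(\xi_k)-k\to\theta$ as $k\to-\infty$. Moreover, $\psi(\theta+k)=-1/k+O(k^{-2}\log|k|)$. This holds locally uniformly on $\C$ as $k\to-\infty$, and on $\Omega=\psi^{-1}(\mathcal B)$ as $k\to+\infty$. Hence
$$E(\theta)=\phi(\psi(\theta)),\qquad K(\theta)=\lim_{R\to\infty}\sum_{|k|\le R}B(\psi(\theta+k))$$
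are holomorphic on $\Omega$ and real on $\Omega\cap\R$, and
\begin{equation}\label{eq:per}
E(\theta+1)=E(\theta)+1,\qquad K(\theta+1)=K(\theta).
\end{equation}

\begin{lemma}\label{lem:EK}
There is a bounded open interval $I\subset\Omega\cap\R$ with the following properties.
\begin{enumerate}
\item Some $\theta_c\in I$ satisfies $E'(\theta_c)=0$, $E''(\theta_c)\neq0$, and $K'(\theta_c)\neq0$.
\item If $\theta\in I$ is at a small distance $\Delta$ from an end of $I$, then $|E'(\theta)|\asymp\Delta^{-2}$, and $E'$ has opposite signs near the two ends. On the complex disc with center $\theta$ and radius $\Delta/10$, we have $E'=O(\Delta^{-2})$ and $K'=O(\Delta^{-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe points by their $X$-coordinate. The critical points of $q^3$ in $[-\frac74,0]$ are $-\sqrt7/2$, $X_1=-(\frac74-\frac{\sqrt7}2)^{1/2}$, and $0$. The map $q^3$ sends $(X_1,z_0)$ increasingly onto $(-\frac74,z_0)$, and $q^3(X)<X$ there by \eqref{eq:q3}. So $\psi$ maps a left half-line diffeomorphically onto $(-\frac74,z_0)$. On $[-\frac74,-\sqrt7/2]$, the map $q^3$ increases from $q(-\frac7{256})<-1$ to $\frac{21}{16}$. Therefore there is an interval $I$ such that $\psi$ maps $\bar I$ diffeomorphically onto $[z_0,-z_0]$, and such that for $\theta\in I$ and $k<0$ the points $\psi(\theta+k)$ lie in $[-\frac74,0]$ and have $(q^3)'>0$.

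The map $q^3$ is even, and $z_0<q^3(X)<X$ on $(z_0,0]$. Thus $(z_0,-z_0)\subset\mathcal B$ and $I\subset\Omega$. Let $\theta_c\in I$ correspond to $X=0$. This is a nondegenerate critical point of $q^3$, and $\phi'\neq0$ on $(z_0,0)$. Hence $E'(\theta_c)=0\neq E''(\theta_c)$. In the series
$$K'(\theta)=\sum_{k\in\Z}B'(\psi(\theta+k))\,\psi'(\theta+k),$$
the terms with $k>0$ vanish at $\theta_c$. By \eqref{eq:B}, the other terms are nonzero and have the same sign. This proves the first claim.

The function $x=\psi(\theta+1)$ is negative on $I$ and has a simple zero at each end. Since $E(\theta)=\phi(x)-1$, the claims about $E'$ follow. In the series for $K'$, the sum over $k\le0$ is an entire function. The sum over $k>0$ is $O(1/|x|)$, because $(p^k)'(x)=\phi'(x)/\phi'(p^k(x))=O((1+k|x|)^{-2})$.
\end{proof}

We now choose the parameters of $Q$. Fix an odd prime $m$ and a number $0<\tau<\frac1{m(m+1)}$ such that $e^{2\pi i(m+1)\tau}$ is transcendental. Fix also $M_1,M_2>0$ and $\gamma_1,\gamma_2\in\R$. Let $N\to\infty$ through multiples of $m(m+1)$, and put
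$$L_1=\frac N{m+1},\quad L_2=\frac Nm,\quad \eps_i=\frac{\pi}{L_i-\gamma_i},\quad \alpha=M_1\eps_1^2,\quad\beta=M_2\eps_2^2 .$$
Take $c_i+\frac74$ to be a suitable constant multiple of $\eps_i^2$. Then the first component of $Q^3$ becomes
\begin{equation}\label{eq:step}
x'=p(x)+\eps_1^2\big(1+d_1x+M_1B(y)\big)+O\big(\eps_1^2|x|^2+\eps_1^2|xy|+\eps_1^4\big)
\end{equation}
on bounded subsets of $\C^2$, with a real constant $d_1$. The second component has the symmetric form. Let $(x_n,y_n)$ denote an orbit of $Q^3$.

We call $jL_1$ the \emph{excursion times} of $x$, and $\lfloor\tau N\rfloor+jL_2$ those of $y$, where $j\in\Z$. In $[0,N)$ they occur in the order $x,y,x,y,\dots,x$, with $m+1$ excursions of $x$ and $m$ of $y$. Consecutive gaps are of order $N$.

The next definitions are given for $x$, with $\eps=\eps_1$, and are symmetric for $y$. For $0<\operatorname{Re}\omega<\pi/\eps$, write
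$$x=-\eps\cot\eps\omega,\qquad w=x^2+\eps^2=\frac{\eps^2}{\sin^2\eps\omega}=\frac{dx}{d\omega},\qquad
\Phi(x)=\omega+\frac{1-p_3}2\log w+\frac{d_1-p_3}2\,\frac{\eps^2}w .$$
At time $n$, let $t$ be the time elapsed since the last excursion time of $x$, and let $\gap t=\min(t,\pi/\eps-t)$. Suppose that $\gap t$ exceeds a large constant. We say that $x_n$ is \emph{on schedule} if $|\omega-t|\le\gap t/2$, and then call $\theta_n=\Phi(x_n)-t$ its \emph{phase}. The phase of $y_n$ is denoted by $\eta_n$. On schedule, $|w|\asymp\gap t^{-2}$ and $|x|+\eps=O(1/\gap t)$. Hence
\begin{equation}\label{eq:loc}
\omega=t+O(|\theta_n|+\log\gap t),\qquad x_n=-\eps\cot\eps t+O\Big(\frac{|\theta_n|+\log\gap t}{\gap t^2}\Big).
\end{equation}
If moreover $y$ is bounded, then \eqref{eq:step} and differentiation give
\begin{align*}
&(x'-x)/w=1+p_3x+(d_1-p_3)\eps^2x/w+M_1B(y)\eps^2/w+O(|w|+\eps|y|),\\
&w\Phi'=1+(1-p_3)x-(d_1-p_3)\eps^2x/w,\qquad w^2\Phi''=-2x+O(w),\qquad \Phi'''=O(w^{-2}).
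\end{align*}
So one step moves $\omega$ by $O(1)$, and Taylor's formula yields
\begin{equation}\label{eq:inc}
\theta_{n+1}-\theta_n=M_1B(y_n)\sin^2\eps\omega+O\big(\gap t^{-2}+\eps|y_n|\big).
\end{equation}

\begin{lemma}\label{lem:exc}
Let $T=jL_1$. Let $n_-<T<n_+$ be the midpoints, rounded down, between $T$ and the neighboring excursion times of either variable. Put $s_j=\sin^2\pi m(\frac j{m+1}-\tau)>0$. There are real constants $\sigma,\sigma',\sigma''$, depending only on $m,\tau,j$, with the following property.

Suppose that at time $n_-$ both variables are on schedule, that their phases tend to $(\theta,\eta)\in\C^2$ as $N\to\infty$, and that $\theta^+=\theta+\gamma_1+M_1\sigma\in\Omega$. Then, for large $N$, both are on schedule at time $n_+$, and their phases tend to
$$\big(E(\theta^+)+M_1\sigma',\;\;\eta+M_2s_jK(\theta^+)+M_2\sigma''\big).$$
The symmetric statement holds at the time $\lfloor\tau N\rfloor+jL_2$, with $s_j$ replaced by $t_j=\sin^2\pi((m+1)\tau+\frac jm)>0$.
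\end{lemma}

\begin{proof}
Fix a large $R$, and consider first $n_-\le n\le T-R$. As long as both variables are on schedule, we have $y_n=O(1/N)$ and $x_n=O(1/|n-T|)$. Summing \eqref{eq:inc} and its counterpart for $y$ gives $\theta_n=O(1)$ and $\eta_n=O(\log N)$, with constants independent of $R$. By \eqref{eq:loc}, both variables are then on schedule at the next time. So these bounds hold on the whole interval, and there
\begin{equation}\label{eq:tail}
x_{T+k}=-\eps_1\cot\eps_1k+O(k^{-2}\log|k|),\qquad Ny_n=-\pi m\cot\pi m(\tfrac nN-\tau)+o(1).
\end{equation}
The main terms of \eqref{eq:inc} thus form a Riemann sum. For fixed $k\ge R$ we get
\begin{equation}\label{eq:riem}
\theta_{T-k}=\theta+M_1\sigma+O(1/k)+o(1),
\end{equation}
where $\sigma$ is the integral of $-B'(0)\pi m\cot\pi m(t-\tau)\,\sin^2\pi(m+1)t$ between the limits of $n_-/N$ and $T/N$.

For fixed $k\geq R$ we have $\Phi(x_{T-k})-\pi/\eps_1-\phi_0(x_{T-k})\to0$. Recall that $L_1=\pi/\eps_1+\gamma_1$. By \eqref{eq:tail} and \eqref{eq:riem}, every subsequential limit $(\xi_k)_{k\le -R}$ of $(x_{T+k})$ is an orbit of $p$ with $\xi_k\sim-1/k$ and $\phi_0(\xi_k)-k\to\theta^+$. Hence $\xi_k=\psi(\theta^++k)$. During any fixed number of further steps, $x$ stays bounded and $y$ stays on schedule. Therefore
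\begin{equation}\label{eq:mid}
x_{T+k}\to\psi(\theta^++k)\qquad\text{for every }k\in\Z .
\end{equation}
Since $\theta^+\in\Omega$, for large fixed $k$ the point $x_{T+k}$ is on schedule. The limit of its phase is $\phi_0(\psi(\theta^++k))-k$, which tends to $E(\theta^+)$ as $k\to\infty$. The argument of the first paragraph now applies from $T+k$ to $n_+$. It gives \eqref{eq:tail} on that interval and $\theta_{n_+}\to E(\theta^+)+M_1\sigma'$.

It remains to follow $y$. On the whole interval, $x_n=O(1/(1+|n-T|))$ and $\eta_n=O(\log N)$. So the counterparts of \eqref{eq:loc} and \eqref{eq:inc} give
$$\eta_{n_+}-\eta_{n_-}=M_2\sum_{n_-\le T+k<n_+}B(x_{T+k})\,W(k/N)+o(1),\qquad W(t)=\sin^2\pi m\big(t+\tfrac j{m+1}-\tau\big).$$
By \eqref{eq:mid}, the sum over $|k|\le R$ tends to $s_j\sum_{|k|\le R}B(\psi(\theta^++k))$. By \eqref{eq:tail}, the remaining sum is
$$-B'(0)\sum_{|k|>R}\eps_1\cot(\eps_1k)\,W(k/N)+O(R^{-1}\log R).$$
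Pairing $k$ with $-k$ shows that the first term tends to a principal value integral $\sigma''$ that does not depend on $R$. Letting $R\to\infty$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:kick}
There are real constants $\sigma_j,\sigma_j'$, depending only on $m$ and $\tau$, such that for all $M_1,M_2>0$ and $\gamma_1,\gamma_2\in\R$ the following map $(\theta_0,\eta_0)\mapsto(\theta_{m+1},\eta_{m+1})$ is realizable on its real domain. With $\eta_j^+=\eta_j+M_2s_jK(\theta_j)$, it is given by
\begin{align*}
\theta_{j+1}&=E(\theta_j)+M_1t_jK(\eta_j^+)+\gamma_1+M_1\sigma_j,&\eta_{j+1}&=E(\eta_j^+)+\gamma_2+M_2\sigma_j'\quad(0\le j<m),\\
\theta_{m+1}&=E(\theta_m)+\gamma_1+M_1\sigma_m,&\eta_{m+1}&=\eta_m^+.
\end{align*}
\end{proposition}

\begin{proof}
Start at the midpoint preceding time $0$, and apply Lemma \ref{lem:exc} to the $2m+1$ excursions in the next $N$ steps. Translations of $\eta$ commute with the excursion maps of $x$, and translations of $\theta$ commute with those of $y$. After collecting the translations, we see that the limit map between initial and final phases is conjugate by a translation to the stated map. Lemma \ref{lem:exc} applies to every convergent sequence of complex initial phases in the domain, so the convergence is locally uniform.

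The initial and final phases are the same functions of $(x,y)$, and $\gap t\asymp N$ at both times. Let $x^\circ$ be the real point with phase $0$. On schedule, $d\Phi/d\omega=1+O(1/N)$ and $\Phi''/\Phi'^2=O(1/N)$. So the phase differs from the affine function $\Phi'(x^\circ)(x-x^\circ)$ by $O(1/N)$ wherever one of them is bounded. The same holds for $y$. Thus the stated map is a limit of affine conjugates of $Q^{3N}$, and Proposition \ref{prop:Q} applies.
\end{proof}

\section{Universality}

The map in Proposition \ref{prop:kick} has $m+1$ steps but only four free parameters. We first show that an arbitrary translation can be inserted after every step. By Lemma \ref{lem:EK}, we can fix $\eta^*$ near $\theta_c$ with $\lambda=E'(\eta^*)>0$ and $\lambda'=K'(\eta^*)\neq0$. From now on, put $\lambda_j=\lambda$ for $j<m$, $\lambda_m=1$, and $t_m=0$.

\begin{proposition}\label{prop:free}
For all $\kappa>0$ and $\mu,\nu\in\R^{m+1}$, the map $H_{\mu,\nu}:(\theta_0,\zeta_0)\mapsto(\theta_{m+1},\zeta_{m+1})$ given by
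$$\zeta_j^+=\zeta_j+\kappa s_jK(\theta_j),\qquad\theta_{j+1}=E(\theta_j)+\lambda't_j\zeta_j^++\mu_j,\qquad\zeta_{j+1}=\lambda_j\zeta_j^++\nu_j\qquad(0\le j\le m)$$
is realizable on its real domain.
\end{proposition}

\begin{proof}
By \eqref{eq:per}, adding integers with sum zero to the $m+1$ equations for $\theta_{j+1}$ does not change the composed map, here or in Proposition \ref{prop:kick}. In particular, additive terms $(m+1)n_j$ with $n_j\in\Z$ are canceled by subtracting $\sum_jn_j$ from $\gamma_1$. So the additive constants in these equations only need to be controlled modulo $m+1$.

In Proposition \ref{prop:kick}, take
$$M_1=M,\qquad M_2=\kappa/M,\qquad\gamma_2=\eta^*-E(\eta^*)+\delta/M,\qquad\eta_j=\eta^*+\zeta_j/M .$$
Let $M\to\infty$ along a sequence on which each $M(t_jK(\eta^*)+\sigma_j)$ converges modulo $m+1$, say to $\mu_j^0$. Taylor expansion at $\eta^*$ shows that, for all $\gamma,\delta\in\R$, the map $H_{\bar\mu,\bar\nu}$ is realizable, where
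$$\bar\mu_j=\mu_j^0+\gamma,\qquad\bar\nu_j=\delta+\kappa\sigma_j'\quad(j<m),\qquad\bar\nu_m=0 .$$

Replace $\zeta_j$ by $\zeta_j+h_j$, where $h_{m+1}=h_0$. This conjugates the map by a translation and changes the constants to $\bar\mu_j+\lambda't_jh_j$ and $\bar\nu_j+\lambda_jh_j-h_{j+1}$. Starting from $h_0=0$, choose the $h_j$ recursively so that the latter constants equal $\nu_j$. The condition $h_{m+1}=0$ is a linear equation for $\delta$ with coefficient $1+\lambda+\dots+\lambda^{m-1}>0$, so it can be met. Next add $Z$ to every $h_j$ and $(1-\lambda)Z$ to $\delta$. This preserves $\nu$. Hence, for a fixed vector $\mu^1$ and all $\gamma,Z\in\R$, the map $H_{\mu,\nu}$ is realizable whenever
\begin{equation}\label{eq:wind}
\mu_j\equiv\mu_j^1+\gamma+\lambda't_jZ\pmod{m+1},\qquad 0\le j\le m .
\end{equation}

The numbers $t_0,\dots,t_{m-1}$ are linearly independent over $\mathbb Q$. Indeed, let $\sum n_jt_j=0$ with $n_j\in\Z$. With $z=e^{2\pi i(m+1)\tau}$ and the algebraic number $\Sigma=\sum n_je^{2\pi ij/m}$, this reads
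$$\Sigma z+\bar\Sigma z^{-1}=2\sum n_j .$$
Since $z$ is transcendental, $\Sigma=0$ and $\sum n_j=0$. Since $m$ is prime, $\Sigma=0$ forces all $n_j$ to be equal, so they vanish.

As $t_m=0$, we can use $\gamma$ to prescribe $\mu_m$. By Kronecker's theorem, the remaining coordinates in \eqref{eq:wind} are then dense modulo $m+1$ as $Z$ varies. A passage to the limit gives every $\mu$.
\end{proof}

\begin{proposition}\label{prop:words}
Every finite composition of invertible affine maps and the fold $(X,Y)\mapsto(X^2,Y)$ is realizable.
\end{proposition}

\begin{proof}
Let $h\to0^+$. In Proposition \ref{prop:free}, take $\kappa=h^7$ and substitute
$$\theta_j=\vartheta_j+w_jh^{l_j}X_j,\qquad\zeta_j=\Lambda_jh^{11}Y_j,\qquad\Lambda_j=\lambda_0\cdots\lambda_{j-1},$$
with points $\vartheta_j\in I$, constants $w_j\neq0$, and levels $l_j\in\{4,5,6,10,11\}$. We take $l_0=l_{m+1}=6$, $w_0=w_{m+1}=1$, and $\vartheta_{m+1}=\vartheta_0$. Write $l,l',w,w'$ for $l_j,l_{j+1},w_j,w_{j+1}$. Up to a translation, which we prescribe freely through $\mu_j$ and $\nu_j$, step $j$ becomes
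\begin{align}
Y'&=Y+\frac{s_j}{\Lambda_jh^4}\big[K(\vartheta_j+wh^lX)-K(\vartheta_j)\big],\label{eq:Y}\\
X'&=\frac{E(\vartheta_j+wh^lX)-E(\vartheta_j)}{w'h^{l'}}+\frac{\lambda't_j\Lambda_j}{w'}h^{11-l'}Y'.\label{eq:X}
\end{align}
All limits below are uniform on compact subsets of $\C^2$.

If $l'<2l$, fix $c\neq0$ and choose $\vartheta_j$ with $E'(\vartheta_j)=cw'h^{l'-l}/w$, using Lemma \ref{lem:EK}. For $l'=l$ this point is constant, and for $l'>l$ we let it tend to $\theta_c$. In both cases the first term of \eqref{eq:X} is $cX+O(h^{2l-l'})$, and $Y'-Y=O(h^{l-4})$. For $l'<l$ the point lies at distance $\Delta\asymp h^{(l-l')/2}$ from an end of $I$. Then the first term of \eqref{eq:X} is $cX+O(h^l/\Delta)$, and $Y'-Y=O(h^{(l+l')/2-4})$.

If $l'=2l$, take $\vartheta_j=\theta_c$ and $w'=E''(\theta_c)w^2/2$. Then the first term of \eqref{eq:X} tends to $X^2$, and $Y'-Y=O(h^{l-4})$.

Consequently, the following blocks of consecutive levels have the indicated limits. We use $w_j=1$ at level $6$, and $c=1$ except in the first block.
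$$
\begin{array}{ll}
6,6: & (X,Y)\mapsto(cX,Y),\\
6,4,6: & (X,Y)\mapsto(X,Y+c'X),\\
6,11,6: & (X,Y)\mapsto(X+c''Y,Y),\\
6,5,10,6: & (X,Y)\mapsto(X^2,Y).
\end{array}
$$
Here $c'=s_jw_jK'(\theta_c)/\Lambda_j$, where $l_j=4$, and $c''=\lambda't_j\Lambda_j/w_{j+1}$, where $l_{j+1}=11$ and $j<m$. Both can be given any nonzero value by the choice of $w$ at the middle level.

An invertible matrix is the product of a matrix $\operatorname{diag}(c,1)$ and at most four shears. So a composition $G$ with $k$ folds takes at most $12k+9$ steps, whatever its affine factors are. Choose a prime $m\ge12k+9$. Arrange the blocks to produce $\operatorname{diag}(1,\lambda^{-m})\circ G$, and fill the remaining steps with the identity. The map $(X_0,Y_0)\mapsto(X_{m+1},\lambda^mY_{m+1})$ is an affine conjugate of $H_{\mu,\nu}$ and tends to $G$.
\end{proof}

Let $\mathcal G$ be the set of finite compositions of smooth diffeomorphisms of $\R^2$ and the fold. The last step uses a Lie algebra argument of the kind familiar from Anders\'en--Lempert theory \cite{AL} and from \cite{T03}.

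\begin{theorem}\label{thm:main}
Let $g\in\mathcal G$, let $D\subset\R^2$ be compact, and let $r\geq1$ and $\delta>0$. Arbitrarily close to $(4,4,1,1)$ there is an open set of admissible parameters, containing points with $a=b$, on which
$$\|A^{-1}\circ F^n\circ A-g\|_{C^r(D)}<\delta$$
for some $n\ge1$ and some invertible affine map $A$ with $A(D)\subset(0,1)^2$.
\end{theorem}

\begin{proof}
For fixed $n$ and $A$, inequality \eqref{eq:real} is an open condition on the parameters. So we must show that $g$ is realizable. By Proposition \ref{prop:words}, it suffices to approximate each diffeomorphism by compositions of invertible affine maps and folds.

Call a smooth vector field \emph{good} if its flow maps, for times of either sign, are $C^\infty$ limits of such compositions on compact subsets of their domains. By the Trotter formulas for sums and commutators, the good fields form a Lie algebra. It is closed under $C^\infty$ convergence on compact sets and invariant under linear changes of coordinates. It contains the affine fields. It contains $x^2\partial_x$ by Euler's method, because for $t\neq0$ the map $(x+tx^2,y)$ is the fold composed with affine maps. Hence it contains $y^2\partial_y$. The identities
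\begin{gather*}
[x^2\partial_x,x^k\partial_y]=kx^{k+1}\partial_y,\qquad[x^k\partial_y,y^2\partial_y]=2x^ky\,\partial_y,\\
[x^{k+1}\partial_y,y\partial_x]=x^{k+1}\partial_x-(k+1)x^ky\,\partial_y
\end{gather*}
show that $x^k\partial_x$ and $x^k\partial_y$ are good for all $k$. Powers of linear forms span the polynomials. Therefore all polynomial fields are good, and so are all smooth fields.

Now let $g$ be a diffeomorphism. After composing with an affine map, we may assume that $g(0)=0$ and $Dg(0)=\mathrm{Id}$. Then $g_t(z)=g(tz)/t$ is a smooth isotopy from the identity to $g$. Freezing its generating vector field on short time intervals approximates $g$ by compositions of flow maps. The proof is complete.
\end{proof}

\begin{remark}
Every smooth embedding of the closed disc extends to a diffeomorphism of the plane, so Theorem \ref{thm:main} covers all such embeddings. It also covers limits of maps in $\mathcal G$. For example, $(f(x),0)$ is the limit of the diffeomorphisms $(f(x)+ty,tx)$ as $t\to0$, for any smooth function $f$.
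\end{remark}

\section{Robust Chaos}

By Theorem \ref{thm:main}, any behavior of a map in $\mathcal G$ that takes place on a compact set and survives $C^r$-small perturbations occurs for an iterate of map \eqref{eq:kopel}, on an open set of parameters. We give two applications.

\begin{theorem}\label{thm:plykin}
Let $k\geq1$. Arbitrarily close to $(4,4,1,1)$ there is an open set of admissible parameters, containing points with $a=b$, on which some iterate of $F$ has $k$ disjoint uniformly hyperbolic strange attractors of Plykin type in $(0,1)^2$.
\end{theorem}

\begin{proof}
Plykin \cite{Plykin} constructed a smooth orientation-preserving embedding of a closed disc into its interior that has a uniformly hyperbolic attractor which is not a periodic orbit; see also \cite[\S17.2]{KH}. Place $k$ copies in disjoint discs and extend them to a diffeomorphism $g$ of the plane. Hyperbolic attractors persist under $C^1$-small perturbations \cite[\S18.2]{KH}, so Theorem \ref{thm:main} applies.
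\end{proof}

By the theorem of Ruelle \cite{Ruelle}, the time averages of almost every point near such an attractor are given by its Sinai--Ruelle--Bowen measure, which has one positive and one negative Lyapunov exponent. Folds allow us to make both exponents positive.

\begin{theorem}\label{thm:hyper}
Arbitrarily close to $(4,4,1,1)$ there is an open set $\mathcal U$ of admissible parameters, containing points with $a=b$, with the following property. There are an open annulus $W\subset(0,1)^2$ and a constant $c>0$ such that, for every parameter in $\mathcal U$ and Lebesgue almost every $z\in W$,
$$\liminf_{t\to\infty}\frac1t\log\min_{|\xi|=1}|DF^t(z)\,\xi|\ge c .$$
\end{theorem}

\begin{proof}
Let $(\theta,\rho)\in\R/\Z\times\R$ denote the point with angle $2\pi\theta$ and radius $e^\rho$. Call a map \emph{available} on a compact set if, near that set, it is a $C^\infty$ limit of maps in $\mathcal G$. Diffeomorphisms that preserve $\theta$ and are increasing in $\rho$ are available on every compact set, since they can be altered to equal the identity for large $|\rho|$.

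\emph{Step 1: angle multiplication.} The map $(2x^2-1,(x+y)^2-1)$ belongs to $\mathcal G$ and doubles angles on the unit circle. Near this circle it has the form $(2\theta+O(\rho),w_1(\theta)\rho+O(\rho^2))$, where $w_1=4x(x+y)$ is half its Jacobian on the circle. Conjugating by $\rho\mapsto t\rho$ and letting $t\to0$ shows that $(2\theta,w_1(\theta)\rho)$ is available. Its iterates are $(2^i\theta,w_i(\theta)\rho)$, with nonzero trigonometric polynomials $w_i$. Precompose with the multiplication of $\rho$ by $\frac12(w_i^2+t)^{-1/2}$, for small $t>0$. Thus, for every $d=2^i$, a map $(d\theta,w(\theta)\rho)$ is available in which $|w|\le\frac12$, $\int_0^1\log|w|\ge-1$, and $w$ has finitely many zeros, all of finite order.

\emph{Step 2: radial folding.} We claim that $(\theta,4\rho(1-\rho))$ is available on any compact set whose fiber over $\theta=0$ lies in $\{\rho<\frac12\}$. Put $y=\frac12-\rho$. For small $\delta$ and large $R$, such a set lies in the interior of $D_1\cup D_2$, where
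$$D_1=\{\delta\le\theta\le1-\delta,\ |y|\le R\},\qquad D_2=\{|\theta|\le\delta,\ 2\delta\le y\le R\}.$$
Embed $D_1$ as a rectangle with Cartesian coordinates $(\theta,y)$. Embed $D_2$ as a band in $\{y>\delta\}$ that passes over the top of this rectangle. The edge $y=R$ is the inner boundary of the annulus $D_1\cup D_2$ both before and after, so the embedding extends to a diffeomorphism $G$ of the plane.

Let $\chi$ be an increasing diffeomorphism of $\R$ with $\chi(0)\geq0$ and $\chi(s)=\sqrt s$ for $s\ge\delta^2$. The Cartesian map $(x,y)\mapsto(x,\chi(y^2))$ belongs to $\mathcal G$, sends the rectangle into itself, and fixes the band pointwise. Its conjugate by $G$ is therefore $(\theta,y)\mapsto(\theta,\chi(y^2))$ on $D_1\cup D_2$. Composing with a diffeomorphism that is increasing in $\rho$ proves the claim.

\emph{Step 3: the target.} Let $P$ be the $k$-th iterate of $4\rho(1-\rho)$. Let $\mu:\R/\Z\to[4^{-k},1]$ be smooth, with $\mu(0)=4^{-k}$ and $\mu=1$ outside an arc of length $\frac1{10}$. For an integer $N\ge100$, define on $\mathbb A=\{|\rho|\le1\}$
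$$g(\theta,\rho)=(d\theta,f(\theta,\rho)),\qquad f=w(\theta)P(h),\qquad h=\tfrac14\,\mu(\theta)\,(2+\rho+\sin2\pi N\theta).$$
Here $0\le h\le1$, so $g$ maps $\mathbb A$ into its interior. Over $\theta=0$, the number $h$ and its first $k-1$ logistic iterates are at most $\frac14$. By Steps 1 and 2, $g$ is available on $\mathbb A$. We choose $k$, then $d$, and then $N$ large.

Call a graph $\rho=\gamma(\theta)$ in $\mathbb A$, over a real interval, \emph{flat} if its first two derivatives with respect to $s=2\pi N\theta$ are at most $\frac1{10}$ in absolute value. The $s$-derivatives of $w$ and $\mu$ tend to $0$ as $N\to\infty$. So, for large $N$, the first two $s$-derivatives of $f$ along a flat graph are bounded by a constant $C(k)$, and also $|\partial_\rho f|\le C(k)$. Take $d>20\,C(k)+2$. Then $g$ maps flat graphs to flat graphs, with strict inequalities.

Along a flat graph, each period of $\sin s$ splits into at most five intervals, on each of which $|h_s|\ge\mu_*/10$ or $|h_{ss}|\ge\mu_*/10$. Here $\mu_*=1$ if $\mu=1$ on the period, and $\mu_*=4^{-k}$ otherwise. So the proportion of the period on which $h$ lies in a given set of measure $t$ is at most $C(t/\mu_*)^{1/2}$, with an absolute constant $C$. From $P(\sin^2\varphi)=\sin^2(2^k\varphi)$, the subset of $[0,1]$ where $|P'|<2^kt$ has measure at most $\pi t/2$. Hence the mean of $\log|P'(h)|$ over the period is at least $k\log2+\log\mu_*-C$. At most $12\%$ of the periods have $\mu_*\neq1$. Since $\det Dg=d\,w\mu P'(h)/4$, we obtain for large $k$
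\begin{equation}\label{eq:avg}
\int_0^1\log|\det Dg(\theta,\gamma(\theta))|\,d\theta\ge\log d+\tfrac k2\log2-C\ge\log d+3 .
\end{equation}
The roots of $P'$ are simple. So the zeros of $\det Dg$ along smooth flat graphs have order at most $\ell$, where $\ell-2$ is the largest order of a zero of $w$.

\emph{Step 4: perturbation.} Let $r=\ell+1$. The $i$-th derivative of the image of a graph is $d^{-i}\partial_\rho f\,\gamma^{(i)}$ plus terms involving lower derivatives. So we can successively add bounds on the derivatives of orders $3,\dots,r$ to the definition of flatness, in such a way that $g$ preserves them strictly.

Let $\tilde g$ be sufficiently $C^r$-close to $g$. It maps $\mathbb A$ into itself and preserves flat graphs. Along them it expands $\theta$ by at least $d/2$. The distortion of its iterates on preimages of unit intervals is as close to $1$ as we wish. Flat graphs over $[0,1]$ are precompact in $C^\ell$. So each splits into a bounded number of arcs, on each of which some derivative of $\det D\tilde g$ of order between $0$ and $\ell$ is bounded away from zero. It follows that, along each such graph,
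\begin{equation}\label{eq:sub}
\operatorname{Leb}\{\theta:|\det D\tilde g|<t\}\le Ct^{1/\ell}.
\end{equation}
Thus $\log|\det D\tilde g|$ is uniformly integrable. By \eqref{eq:avg}, its mean with respect to any probability density uniformly close to $1$ is at least $\log d+2$.

Fix a circle $\rho=\text{const}$ in $\mathbb A$, parametrized by $[0,1]$. Let $\mathcal P_n$ be its partition at the points where the lifted angle of $\tilde g^n$ is an integer. For $n\geq2$ put
$$f_n=\max\{\log|\det D\tilde g|,\,-2\ell\log n\}\circ\tilde g^n .$$
Let $\bar f_n$ be the mean of $f_n$ on each cell of $\mathcal P_n$, and let $Z_n=f_n-\bar f_n=O(\log n)$. The two end cells are exponentially small. By \eqref{eq:sub} and the Borel--Cantelli lemma, almost every point satisfies $f_n=\log|\det D\tilde g|\circ\tilde g^n$ and $\bar f_n\ge\log d+2$ for all large $n$.

Let $i<n$. The cells of $\mathcal P_n$ that contain a division point of $\mathcal P_i$ have total length $O((d/2)^{i-n})$. On every other cell, $Z_i$ oscillates by $O(n^{2\ell}(d/2)^{i-n})$, while $Z_n$ has mean zero. Hence $\int Z_iZ_n=O(1/n)$ for $i\le n-C\log n$, and
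$$\int\Big(\sum_{n\le L}Z_n\Big)^2=O(L\log^3L).$$
Chebyshev's inequality along the squares $L=j^2$, together with $Z_n=O(\log n)$, gives $\sum_{n\le L}Z_n=o(L)$ almost everywhere. By Fubini's theorem,
$$\liminf_{n\to\infty}\tfrac1n\log|\det D\tilde g^n|\ge\log d+2\qquad\text{almost everywhere in }\mathbb A .$$
In the norm $\max(|\dot\theta|,|\dot\rho|/M)$ with $M$ large, we have $\|Dg\|\le d$, so we may assume that $\|D\tilde g\|\le ed$. The least singular value of a $2\times2$ matrix is the modulus of its determinant divided by its Euclidean norm. For $D\tilde g^n$ it therefore has lower exponential growth rate at least $1$.

Finally, Theorem \ref{thm:main} gives an open set $\mathcal U$ on which $\tilde g=A^{-1}\circ F^{n_0}\circ A$ is as close to $g$ as required. Let $W$ be the interior of $A(\mathbb A)$. For $(j-1)n_0<t\le jn_0$, the least singular value of $DF^{jn_0}$ is at most a constant times that of $DF^t$. The theorem follows with $c=1/n_0$.
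\end{proof}

\section{Concluding Remarks}

The equilibria of Kopel's model are few and are governed by explicit polynomial inequalities. This study showed that the rest of its dynamics is, up to approximation, as varied as that of all plane diffeomorphisms. Rescaled iterates of the map approximate every composition of diffeomorphisms and folds, even with equal adjustment coefficients (see Theorem \ref{thm:main}). In particular, near $(u,v,a,b)=(4,4,1,1)$ there are open sets of admissible parameters with uniformly hyperbolic strange attractors (see Theorem \ref{thm:plykin}), and with two positive lower Lyapunov exponents almost everywhere in an open region (see Theorem \ref{thm:hyper}). In those regions, no sufficiently small change of the four parameters removes the chaos.

Our proofs give no lower bound on the size of these parameter sets or of the basins, and we do not claim that the attractors are the ones seen in simulations. The parameters in Theorem \ref{thm:main} also depend on the target. We have not determined whether a single admissible parameter can serve for all targets.

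\end{document}
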